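# On Predicting Ring-All-Reduce Training Times under Communication Contention: Undecidability and Tight Hardness for Equal Bandwidth Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Contention-aware schedulers for ring-all-reduce (RAR) training jobs rely on estimates of how long a job runs when it shares links with others. We determine how good such estimates can be in the worst case. We use the fluid model in which jobs alternate between computing and communicating, links are shared equally, and start times and job parameters are given rational numbers. With at most $p$ jobs per link, a job's mean iteration time is trivially known within a factor $p$. We prove three results.

i) For jobs that run indefinitely, the mean iteration time is uncomputable, already for a fixed set of jobs on one link. On networks, for every sufficiently large $p$, no algorithm estimates it within a factor smaller than $p-1$.

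ii) For finite iteration counts given in binary, the makespan of a given schedule on one link is easily estimated within a factor 2. Every factor $2-\varepsilon$ is EXPTIME-hard and unconditionally requires exponential deterministic time.

iii) The first two results use exact timing. On networks with $p\ge 49$, estimating the mean iteration time within any factor below $p$ is PSPACE-hard even if every compute phase may be perturbed by a small constant fraction that depends on $p$.

The main tool is a compilation of arbitrary Turing machines into training jobs that share a single link.

## 1 Introduction

**Background and Motivation:** An RAR training job alternates between computing gradients and exchanging them. When several jobs use the same server uplink, their exchanges slow each other down, and a scheduler has to anticipate this.

Yu, Ji, Rajan and Liu [1] formulated the resulting scheduling problem. The first difficulty they identify is that the coupling between jobs leaves no tractable expression for the per-iteration time. They assume that the number of jobs actually transmitting is proportional to the number placed on the link. They then search over schedules, using estimates that lie between $l$ and $u$ times the true execution time. Their approximation ratio contains the factor $u/l$.

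This raises a question about the whole approach. If we count the jobs that really are transmitting, how small can $u/l$ be made by a better formula, a fitted model or a faster simulator? We show that in the worst case essentially nothing improves on the trivial bounds.

**Technical Challenges:** Equal sharing of one link has none of the usual ingredients of a hardness proof. *First*, there are no priorities, buffers or routing decisions, and each job repeats one fixed cycle. *Second*, influence is mutual: a job cannot delay another without being delayed itself. *Third*, a small timing difference must be turned into the largest slowdown that the model permits.

**Our Contributions:** All results concern the evaluation of a given schedule in the equal-sharing fluid model of Section 4.

- A fixed number of jobs on one link can simulate any given Turing machine, with the input stored in one start time (Lemma 5). The long-run iteration time is therefore uncomputable. On networks with at most $p$ jobs per link, for large $p$, no algorithm achieves $u/l<p-1$, while $u/l=p$ is trivial (Theorem 6).

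- For finite iteration counts in binary on one link, the polynomial-time threshold for estimating the makespan is exactly 2. For the mean iteration time of one among $n$ jobs, it is $n-O(1)$ (Theorem 7). These lower bounds on deterministic algorithms use no complexity assumption.

- On networks, hardness does not depend on exact timing. For $p\ge49$, every ratio below $p$ is PSPACE-hard under small constant relative jitter of the compute phases (Theorem 8).

Section 2 reviews related work, and Sections 3 and 4 give the background and model. Section 5 builds the simulation, and Section 6 proves the theorems. Section 7 gives a numerical example, and Section 8 concludes.

## 2 Related Work

GADGET [2] avoids contention by reserving bandwidth. Wang et al. [3] fit a contention model to measurements, while [1] and the simulator MoSim [4] compute a slowdown from the placement and the job parameters. CASSINI [5] and MLCC [6] exploit the relative phases of jobs to interleave their communication. Closest to our setting, Le Roux Tardif [7] studies the same two-phase dynamics for checkpoint traffic. He shows that phase coupling vanishes for pairs and first appears with three jobs. Our Lemma 2 is a form of this pairwise invariance. We know of no earlier complexity lower bound for evaluating these dynamics.

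On one link, our model is the finite-source processor-sharing queue with deterministic times. Its stochastic version has a product-form stationary distribution [8], from which the throughput is easy to compute.

Gamarnik [9] proved that stability of queueing systems is undecidable under generalized priority policies. Gamarnik and Katz [10] proved this for multiclass networks with buffer priorities, allowing finite buffers and zero service times. Papadimitriou and Tsitsiklis [11] proved that optimal control of closed queueing networks is EXPTIME-complete. Those constructions use a tailored policy or network. Our simulation uses a single queue with equal sharing.

Piecewise-affine systems were shown to simulate Turing machines by Moore [12] and by Asarin, Maler and Pnueli [13]. There the dynamics may be designed freely. We borrow the base-4 stack encoding of Siegelmann and Sontag [14], and the history and uncomputation techniques of Bennett [15]. The new part of the simulation is their realization by link contention, in Lemmas 3 and 5.

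## 3 Ring-All-Reduce Training: A Primer

In RAR [16], $G$ workers arranged in a ring sum gradients of dimension $d$. Each worker sends $2d(G-1)/G$ units of data per iteration. The ring advances at the speed of its slowest link, and the next iteration waits for the exchange to finish.

As in [1], an iteration therefore has two parts. The *compute phase* collects the forward pass, backward pass, reductions and fixed overheads. The *burst* transfers a fixed volume, and it is the only part affected by contention.

## 4 System Model and Problem Formulation

### 4.1 System Model

Each server has an uplink, called a *link*, of capacity 1. Job $j$ uses a set $S_j$ of links. It has a start time $a_j\ge0$, a compute time $c_j>0$, a volume $v_j>0$ and an iteration count $F_j\in\mathbb N\cup\{\infty\}$. All finite parameters are rationals written in binary. From time $a_j$, the job repeats $F_j$ times a compute phase followed by a burst.

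Let $k_s$ be the number of jobs currently bursting on link $s$. A bursting job $j$ has *level* $\max_{s\in S_j}k_s$ and sends at rate
$$\frac{1}{\max_{s\in S_j}k_s}.$$
This is the bottleneck rule of [1] with ideal sharing, in continuous time, with the actual number of contenders in place of its assumed average.

A link used by only one job has no effect, so we do not list such links. By *one link* we mean that all jobs use the same links, as when they all span the same two servers. We write $n$ for the number of jobs and $p$ for a bound on the number of jobs placed on any link.

In constructions we specify a job by the time of its first burst. A common shift then makes all start times nonnegative. We write $u_+=\max(u,0)$.

### 4.2 Problem Statement

Let $T_j$ be the completion time of job $j$. The *makespan* is $\max_jT_j$, and the *mean iteration time* is $\bar\tau_j=(T_j-a_j)/F_j$. If $F_j=\infty$, then $\bar\tau_j$ is the limit superior of the means over initial segments.

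An *estimator with ratio $\rho$* for a quantity $X$ is a deterministic algorithm that outputs $\hat X$ with $\hat X\le X\le\rho\hat X$. Thus $\rho$ corresponds to $u/l$ in [1].

**Proposition 1 (Baselines).**

(a) *We have $c_j+v_j\le\bar\tau_j\le c_j+pv_j$.*

(b) *On one link with finite $F_j$, let $A=\max_j(a_j+F_jc_j)$ and $V=\sum_jF_jv_j$. The makespan lies in $[\max(A,V),\,A+V]$, which gives ratio 2.*

(c) *For finite $F_j$, all $T_j$ can be computed in time polynomial in the input length and $\sum_jF_j$.*

*Proof.* Part (a) holds because levels lie between 1 and $p$. For (b), the link is busy for total time $V$, and it is busy whenever any job bursts. For (c), simulate from event to event. There are $O(\sum_jF_j)$ events, and each multiplies the common denominator by at most $n!$. ∎

We ask whether any of these three bounds can be substantially improved.

## 5 Solution Approach

**1) Basic Idea:** We store a number in a job's lateness relative to a periodic timetable. Two overlapping bursts delay each other by a piecewise-linear function of their relative lateness. We first show that this operation suffices for general computation. We then add helper jobs that bring about any prescribed cyclic sequence of overlaps. The helpers' own delays do not depend on the stored numbers, so they stay on the timetable forever.

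**Lemma 2 (Overlap).** *Two bursts of volume $v$ start at times $s$ and $s'$. Suppose each has level $h$ while the other is absent and level $h+1$ while both are present. Then each lasts*
$$hv+\bigl(v-|s-s'|/h\bigr)_+.$$

*Proof.* When the later burst starts, the earlier one has volume $y=(v-|s-s'|/h)_+$ left. Each burst therefore sends $y$ at level $h+1$ and $v-y$ at level $h$. ∎

**2) Computing with Mutual Delays:** Consider rational registers $x_0,\dots,x_m$. A *program* is a finite sequence of steps of two kinds:

- (T) Add a rational constant to one register.
- (C) For some $i\ne j$, add $g(x_i-x_j)$ to both $x_i$ and $x_j$, where $g(u)=u_+/4$ or $g(u)=-|u|/4$.

Step (C) disturbs the registers it reads. The next lemma removes this side effect.

**Lemma 3 (One-Way Transfer).** *Let $i,j,0$ be distinct, and let $\phi(u)$ be one of $\pm u$, $\pm u/2$, $\pm u_+$. Some program adds $\phi(x_i-x_0)$ to $x_j$ and leaves all other registers unchanged.*

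*Proof.* Steps (C) on a fixed pair preserve its difference $u$, so their effects add. Exchanging the two registers gives $(-u)_+/4$. Moreover,
$$-\frac{u_+}4=\frac{(-u)_+}4-\frac{|u|}4,\qquad -\frac{(-u)_+}4=\frac{u_+}4-\frac{|u|}4 .$$
Hence we can add to a pair any integer combination of $u_+/4$ and $(-u)_+/4$. This includes $\pm u$ and $\pm\phi(u)/2$.

Write $(x_i,x_j,x_0)=(a,b,c)$ and $\gamma=\phi(a-c)/2$. Apply $-u$ to the pair $(j,0)$, then $\phi/2$ to $(i,j)$, then $u$ to $(j,0)$, and finally $-\phi/2$ to $(i,0)$. The registers become, in turn,
$$(a,\,c,\,2c-b),\quad(a+\gamma,\,c+\gamma,\,2c-b),\quad(a+\gamma,\,b+2\gamma,\,c+\gamma),\quad(a,\,b+2\gamma,\,c).\qquad∎$$

A *machine* is a deterministic finite control with two binary stacks, one of which initially holds the input. The state and the two top symbols (0, 1 or empty) select a rule. The rule changes the state and pushes onto, pops or keeps each stack. Such machines simulate one-tape Turing machines with constant overhead.

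Our machines never stop, so halting means entering an idle loop. One non-initial state is *marked*. Let $\chi_t\in\{0,1\}$ indicate whether the machine is in that state after $t$ steps.

**Lemma 4 (Loop Program).** *Fix a machine, a rational $\alpha\in(0,1]$ and $\mu\in\{0,1\}$. There is a program, run in passes $t=0,1,\dots$, with the following properties.*

- *The input $w$ determines the initial value of one register, which has $O(|w|)$ bits. The other initial values are fixed.*
- *Before pass $t$ we have $x_m=\alpha\chi_t$, provided that $\mu\chi_{t'}$ was added to $x_m$ from outside at the beginning of each earlier pass $t'$.*
- *Under the same proviso, all registers stay in $[-K,K]$ for an integer $K\ge2$.*

*The program length, $m$ and $K$ are bounded in terms of the machine alone.*

*Proof.* We keep $x_0=0$ between uses of Lemma 3. Call a function a *circuit* if it is built from rational constants, sums, differences, halving and $u\mapsto u_+$. A program can add or subtract the outputs of a circuit to registers other than its inputs. It evaluates the gates into scratch registers that start at zero, transfers the outputs, and erases the gates in reverse order.

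Circuits can distinguish cases that are separated by a gap. The function
$$\bigl(2^d(z-\theta)\bigr)_+-\bigl(2^d(z-\theta)-1\bigr)_+$$
is 0 for $z\le\theta$ and 1 for $z\ge\theta+2^{-d}$. Circuits can also multiply a bit $e$ by a value $u$ with $|u|\le C$, where $C$ is a fixed integer:
$$eu=\bigl(u-C(1-e)\bigr)_+-\bigl(-u-C(1-e)\bigr)_+.$$

Encode a stack $b_1b_2\cdots$, top first, as $z=\sum_i(2b_i+1)4^{-i}$. The cases empty, top 0 and top 1 give $z=0$, $z\in[\frac14,\frac12)$ and $z\in[\frac34,1)$. Encode the state as an integer $q$, and put $y=(q,z_1,z_2)$. A circuit then determines which rule $k\in\{1,\dots,J\}$ applies.

Rule $k$ acts by an affine bijection $A_k$. It adds a constant to $q$ and maps each stack value $z$ to $z$, $(z+2b+1)/4$ or $4z-2b-1$. Both $A_k$ and $A_k^{-1}$ are circuits.

Add a history register $\zeta\in[0,1)$, initially 0, and fix $d$ with $2^d\ge2J+2$. Define
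$$\Phi(y,\zeta)=\bigl(A_ky,\ (\zeta+2k)/2^d\bigr),$$
where $k$ is the applicable rule. On valid encodings, $\Phi$ is a circuit. The new history value $\zeta'$ satisfies $2^d\zeta'\in[2k,2k+1)$, so a circuit can recover $k$ from it. Hence some circuit $\Psi$ satisfies $\Psi(\Phi(Y))=Y$ for every valid $Y=(y,\zeta)$.

Using a second bank of registers $Y'=0$, perform
$$Y'\mathrel{+}=\Phi(Y),\qquad Y\mathrel{-}=\Psi(Y'),\qquad Y\mathrel{+}=Y',\qquad Y'\mathrel{-}=Y .$$
This replaces $Y$ by $\Phi(Y)$ and restores $Y'=0$.

A pass subtracts $(\alpha+\mu)\chi_t$ from $x_m$, performs this update, and adds $\alpha\chi_{t+1}$ to $x_m$. Here $\chi$ is a circuit of $q$, and $\alpha\chi=(\chi-1+\alpha)_+$, so $\alpha$ enters only as a bounded constant. The registers are uniformly bounded at the start of each pass. A pass has boundedly many steps, so they are uniformly bounded throughout. ∎

**3) Running a Program on One Link:** We now realize the loop program by jobs.

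**Lemma 5 (Core).** *For every machine there is a number $n_0$ with the following property. Given $\alpha,\mu$ as in Lemma 4, there are integers $Q$ and $W>2$ such that, for every rational $\Delta\ge2W$, there is a system of at most $n_0$ jobs on one link, called the core. Its jobs run indefinitely, and one of them is called the probe job. The input $w$ affects only one start time, which has $O(|w|)$ bits. Moreover:*

(i) *For each $t\ge0$, a burst of the probe job has exactly $\alpha\chi_t$ volume left at time $tQ\Delta$. We call this remainder tail $t$.*

(ii) *Apart from the tails, all core traffic lies in the windows $[k\Delta-W,\,k\Delta]$, $k=0,1,\dots$*

*These statements hold for as long as outside jobs affect core rates only during tails and lengthen each tail $t$ by exactly $\mu\chi_t$.*

*Proof.* Divide a pass into rounds $0,\dots,L-1$. Round 0 does nothing, and every other round performs one step. We number rounds consecutively across passes. All constants indexed by a round $r$ have period $L$. Let $b_{r,i}$ be the constant added to $x_i$ by a step (T) in round $r$, and 0 if there is none. Then $|b_{r,i}|\le2K$.

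Choose distinct primes $\pi_0,\dots,\pi_m$, and set
$$v=8K,\quad U=(2m+20)v,\quad B=U\max_i\pi_i,\quad \Theta=\Delta\prod_i\pi_i,\quad Q=L\prod_i\pi_i .$$
A round lasts $\Theta$, and a pass lasts $Q\Delta$.

Register $i$ is represented by a job with volume $v$ and compute time $c_i=(\Theta-B)/\pi_i-v$. In round $r$ it will burst near the grid points
$$r\Theta+l\Theta/\pi_i,\qquad l=0,\dots,\pi_i-1 .$$
All grid points are multiples of $\Delta$. The register jobs all meet at $l=0$. For $l\ge1$, different jobs have different grid points, because the primes are distinct.

We maintain the invariant that burst $l=0$ of job $i$ starts at
$$r\Theta+\sigma_{r,i}+x_i, \tag{1}$$
where $x_i$ is the register value at the beginning of round $r$ and the constants $\sigma_{r,i}$ are defined next. The start times establish (1) for $r=0$.

*Meetings.* By default, $\sigma_{r,i}=(16+2i)v$. These bursts are disjoint and last $\omega_{r,i}=v$.

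Suppose round $r$ performs step (C) on $(i,j)$. Three helper jobs of volume $4v$ then start bursts at $r\Theta$, and we set $\sigma_{r,i}=v$. We set $\sigma_{r,j}=5v$ if $g(u)=u_+/4$, and $\sigma_{r,j}=v$ if $g(u)=-|u|/4$.

The helpers are present for at least $12v$ time units. The two register bursts start after $r\Theta$ and end by $r\Theta+10v+K$, so Lemma 2 applies with $h=4$. Each lasts
$$\omega+g(x_i-x_j),$$
where $\omega=4v$ in the first case and $\omega=5v$ in the second. We put $\omega_{r,i}=\omega_{r,j}=\omega$.

The link stays busy until all five bursts are complete. The helpers therefore finish at exactly $r\Theta+14v$, whatever the register values. This is before any default burst starts.

*Steering.* In each round we delay one burst of job $i$ by
$$D_{r,i}=B+\sigma_{r+1,i}-\sigma_{r,i}-(\omega_{r,i}-v)+b_{r,i}.$$
Since $|D_{r,i}-B|\le U\le B/2$, we have $0<D_{r,i}\le2B$. The steered burst is $l=1$, with one exception. For job $m$ in the first round of a pass, it is $l=0$. That burst is the last of its meeting, so extending it disturbs no other register job.

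To create the delay, use $R=8B/v$ helpers of volume $D_{r,i}/R\le v/4$. They start together, $v/2$ after the time at which the steered burst would start if the current register value were 0. Since $|x_i|\le v/8$, the burst is then in progress and has at least $3v/8$ left. It outlasts the helpers and is delayed by exactly $D_{r,i}$. The helpers' bursts last $(R+1)D_{r,i}/R$, again whatever the register values.

Each helper is used once per pass. Its compute time is $Q\Delta$ minus its constant burst duration, so it returns on time in every pass.

*Timing.* From the steered burst onward, burst $l$ of job $i$ ends at
$$r\Theta+l\Theta/\pi_i+B(1-l/\pi_i)+\sigma_{r+1,i}+v+x_i', \tag{2}$$
where $x_i'$ is the register value after round $r$. Taking $l=\pi_i-1$ and adding $c_i$ gives (1) for round $r+1$.

Job $m$ is the probe job. Put $E=B+\sigma_{1,m}+v$. By (2), its exceptional burst in pass $t$ ends at $tQ\Delta+E+\alpha\chi_t$ if undisturbed. Its helpers leave at least $v/4$ before $tQ\Delta+E$. So it has exactly $\alpha\chi_t$ left at that time. Lengthening this tail by $\mu\chi_t$ adds $\mu\chi_t$ to $x_m$, as Lemma 4 requires.

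Every burst starts at most $B$ before its grid point. The other meeting bursts end at most $U$ after theirs. By (2), bursts with $l\ge1$ end at most $B-B/\pi_i+U\le B$ after theirs. Hence all traffic except the tails lies within $[-B,E]$ of a grid point.

Put $W=B+E$. As $\Delta\ge2W$, traffic at different grid points is disjoint, and all compute times are positive. This justifies, inductively, treating each grid point separately. Moving the time origin by $E$ gives (i) and (ii).

There are at most $m+1+L(3+(m+1)R)$ jobs. Since $R=8(2m+20)\max_i\pi_i$, this number is bounded in terms of the machine alone. ∎

## 6 Performance Analysis

We now bound the performance of all estimators, in three steps.

1) Theorem 6 turns one nonempty tail into a permanent slowdown.

2) Theorem 7 stops the core and lets its last tail decide whether other jobs interleave or collide.

3) Theorem 8 replaces the core by a self-correcting network that tolerates jitter.

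**Theorem 6 (Uncomputability).** *There is a constant $n_1$ such that the following hold for jobs that run indefinitely.*

(a) *There are a fixed system of at most $n_1$ jobs on one link, a job $j$ and a number $P$ for which it is undecidable, given the start time of one other job, whether $j$ never shares the link and has $\bar\tau_j=P$, or has $\bar\tau_j=P+1$.*

(b) *For all $p\ge n_1$ and $\varepsilon\in(0,\frac12)$, there is a fixed system with at most $p$ jobs per link for which it is undecidable, given one start time, whether a designated job has $\bar\tau_j\le1+\varepsilon$ or $\bar\tau_j\ge p-1-\varepsilon$. Hence no estimator of $\bar\tau_j$ has ratio below $p-1$, whatever its running time.*

*Proof.* Take a universal machine that visits its marked state exactly once if the simulated computation halts, and never otherwise. Let $n_1=n_0+2$. We prove (b) first.

*Construction.* Put $M=p-1$, and apply Lemma 5 with $\alpha=1/M$ and $\mu=1$. Fix a small rational $\eta\le1/4$, and put $\beta=MW$ and $P=\beta/\eta$.

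For $i=0,\dots,H$, add two groups $A_i$ and $A_i'$. Each consists of $M$ jobs with volume $W$ and compute time $P-\beta$. The first bursts of $A_i$ start at $s_i\in[0,1]$, and those of $A_i'$ at $s_i+\beta$. We take $s_0=0$ and choose $H$ and the other $s_i$ below. The designated job $Z$ has volume 1 and compute time $\eta$.

For each $i$, add four links, carrying respectively:

- $A_i$ and the probe job;
- $A_i$ and one job of $A_i'$;
- $A_i'$ and one job of $A_i$;
- $M-1$ jobs of $A_i$, and $Z$.

No link carries more than $p$ jobs. The members of a group always have equal levels, so they stay synchronized. Group $A_i$ has level $M+1$ if $A_i'$ or the probe job is bursting, and level $M$ otherwise. Group $A_i'$ has level $M+1$ if $A_i$ is bursting, and level $M$ otherwise. Job $Z$ affects no other job. Its level is $M$ if some $A_i$ is bursting, and 1 otherwise.

Define
$$\kappa_i=\frac{1+1/M-s_i}{M+1},\qquad P_i=P+\frac{\kappa_i}{M}.$$
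As $s_i$ varies, $P_i$ covers an interval of positive length. By the prime number theorem, we can choose a rational $\xi\le\beta/4$ and rationals $s_1,\dots,s_H$ such that $P_1/\xi,\dots,P_H/\xi$ are distinct primes. Let $\Delta$ be a common integer multiple of $P,P_0,\dots,P_H$.

*Before the marked state is visited.* All tails are empty. Group $A_i'$ starts exactly when $A_i$ ends, and both have period $P$. Their bursts lie in the intervals $kP+[0,2\beta+2]$. Since $2\beta+2\le P-W$, they do not overlap the core's windows.

If the computation never halts, this continues forever. Some $A_i$ is then bursting for at most a fraction $(\beta+1)/P\le2\eta$ of the time. At all other times $Z$ advances at full speed, so
$$\bar\tau_Z\le\frac{1+\eta}{1-2\eta}. \tag{3}$$

*The visit.* Suppose the unique nonempty tail begins at time $T$, which is a multiple of $\Delta$. Group $A_0$ also starts at $T$. The tail therefore runs at level $M+1$ and lasts $1+1/M$. It is lengthened by exactly 1, as Lemma 5 requires.

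The tail ends before any $A_i'$ starts. It raises the level of $A_i$ for $1+1/M-s_i$ time units. Afterwards $A_i$ behaves as though it had started $\kappa_i$ later.

By Lemma 2 with $h=M$, both $A_i$ and $A_i'$ now take $\beta+\kappa_i/M$. The difference between their starts is preserved, so this repeats in every iteration. They have period $P_i$, and their bursts lie in the intervals $T+kP_i+[0,2\beta+2]$. Since $P_i$ divides $\Delta$, they still avoid the core's windows. Lemma 5 continues to apply, and all later tails are empty.

*After the visit.* Cut time into slots of length $\xi$. The slots fully covered by bursts of $A_i$ form an eventually periodic set with period $P_i/\xi$. Its density is at least $(\beta-2\xi)/P_i\ge\eta/4$. By the Chinese remainder theorem, the slots fully covered by none of $A_1,\dots,A_H$ have density at most $(1-\eta/4)^H$. In covered slots $Z$ sends at rate at most $1/M$. Hence
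$$\bar\tau_Z\ge\Bigl(\frac1M+(1-\eta/4)^H\Bigr)^{-1}. \tag{4}$$
Choosing $\eta$ small and then $H$ large in (3) and (4) proves (b).

For (a), take $M=1$ and $H=0$, omit $Z$, and put the two jobs $A_0$ and $A_0'$ on the core's link. They avoid the core's windows, and the tail never meets $A_0'$, so all levels are as above. Job $A_0$ is never contended if the computation does not halt. Otherwise its period becomes $P_0=P+1$. ∎

**Theorem 7 (Thresholds on One Link).** *Consider jobs on one link with finite iteration counts.*

(a) *For every $\varepsilon\in(0,1)$ there is an $n$ such that estimating the makespan of at most $n$ jobs with ratio $2-\varepsilon$ is EXPTIME-hard.*

(b) *There is a constant $n_2$ such that, for every $n>n_2$, estimating $\bar\tau_j$ among at most $n$ jobs with ratio $n-n_2$ is EXPTIME-hard.*

*In both cases, every such estimator takes $2^{\Omega(N)}$ steps on infinitely many inputs, where $N$ is the input length.*

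*Proof.* Fix an EXPTIME-hard language that is decidable in time $2^{O(|w|)}$ but not in time $O(2^{|w|})$. One exists by padding and the time hierarchy theorem [17]. Take a machine that decides it within $t=2^{O(|w|)}$ steps, and then stays in the marked state exactly if it accepts.

Apply Lemma 5 with $\alpha=1$, $\mu=0$ and $\Delta=2W$, and put $T=tQ\Delta$. Keep only the core bursts that start before $T$. Thus register job $i$ has $tL\pi_i+1$ iterations, and each helper has $t$ or $t+1$. At time $T$, the only remaining core work is a tail of volume $b=\chi_t\in\{0,1\}$.

(a) Fix a prime $q>1/\varepsilon$. Add $q$ jobs with volume 1, compute time $q-1$ and $F\ge q^2$ iterations. Their first bursts start at
$$t_1=T,\qquad t_2=T+q+1,\qquad t_{k+1}=t_k+\nu_k(q-1+k)\quad(2\le k<q),$$
where $\nu_k\in\{1,\dots,q-1\}$ satisfies $\nu_k(k-1)\equiv1\pmod q$.

Suppose $b=0$. We have $t_k-T\equiv k-1\pmod q$, and an undisturbed job has period $q$. So the jobs never overlap, and all finish by $t_q+Fq$.

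Suppose $b=1$. The tail delays the first job by 1, so its second burst starts at $t_2$. If jobs $1,\dots,k$ start bursts together at $t_k$, they continue together with period $q-1+k$. Job $k+1$ therefore joins them at $t_{k+1}$. From $t_q$ on, all $q$ jobs are synchronized with period $2q-1$. None has completed more than $q^2$ iterations by then, so the makespan is at least $(F-q^2)(2q-1)$.

Take $F$ to be a sufficiently large constant multiple of $T$. The two bounds then differ by a factor greater than $2-\varepsilon$, also after the constant shift that makes start times nonnegative.

(b) Let $n_2=n_0+1$ and $M=n-n_2$. Add $M$ jobs with volume 1, compute time 1 and two iterations, whose first bursts start at $T$. Their second bursts start at $T'+b$, where $T'=T+M+1$.

Add a job $j$ whose first burst starts at $T'$, with $c_j=v_j/M$ and $F_j(c_j+v_j)\le1$. If $b=1$, it finishes alone, and $\bar\tau_j=c_j+v_j$. If $b=0$, each of the other $M$ jobs sends less than one unit before $j$ finishes, so $\bar\tau_j=c_j+(M+1)v_j$. The ratio is $(M^2+M+1)/(M+1)>M$.

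In both parts the instance has length $O(|w|)$, is computable in polynomial time, and has an estimate that reveals $b$. The hardness and the time bound follow. ∎

**Remark 1.** In these instances $\sum_jF_j=2^{O(N)}$. Every such estimator therefore needs time $(\sum_jF_j)^{\Omega(1)}$. The direct simulation of Proposition 1(c) is optimal up to a polynomial.

The core needs exact timing. To model noise, let a *$\delta$-jitter* multiply the length of each individual compute phase by an arbitrary factor in $[1-\delta,1+\delta]$.

**Theorem 8 (Hardness under Jitter).** *For every $p\ge49$ there is a $\delta>0$ such that the following is PSPACE-hard. Given a system with finite iteration counts, at most $p$ jobs per link and a designated job $Z$, distinguish between these cases:*

- *under every $\delta$-jitter, all bursts of $Z$ run at level 1;*
- *under every $\delta$-jitter, all bursts of $Z$ run at level $p$.*

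*The quotient $c_Z/v_Z$ may be any fixed positive rational. Hence estimating $\bar\tau_Z$ with any fixed ratio below $p$ is PSPACE-hard, whichever $\delta$-jitter occurs.*

*Proof.* In a synchronous NAND network, each gate has one or two input gates and takes their NAND at every step. It is PSPACE-hard to find the final value $b$ of a designated gate, given an initial state that reaches a fixed point within a given exponential number of steps.

To see this, take a layered NAND circuit for the transition map of a polynomial-space machine whose halting configurations are fixed. Identify the output layer with the input layer. Put the initial configuration in that layer and the corresponding intermediate values in the other layers.

We simulate such a network, first without jitter. A *ballast* job has one burst that lasts throughout the construction. Ballast volumes, and the iteration counts of the master, clocks and gates below, are large enough to outlast $Z$. They have polynomially many bits.

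*Clocks.* A *master* job shares a link with 48 ballast jobs. All its other links carry 49 jobs, so its level is always 49. It has volume $1/98$ and compute time $1/2$, and bursts during the intervals $[k,k+\frac12]$.

Each *clock* shares a separate link with the master and 47 ballast jobs. Its other links carry at most 48 jobs. Its level is therefore 49 while the master bursts and 48 otherwise.

There are three classes $0,1,2$. In class $i$, *local time* means time minus $10i$, modulo 30. Each class has 47 *early* clocks that burst during local time $[-\frac34,10\frac34]$, and 11 *late* clocks that burst during $[11\frac14,16\frac34]$. Their volumes and compute times are chosen to produce these intervals.

Every clock starts at level 49 and ends at level 48, at distance $\frac14$ from any change of level. A small error $e$ in its start thus becomes an error $\frac{48}{49}e$ in its next start.

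*Gates.* Each gate has one job in each class. This job shares one link with the early clocks of its class and another with the late clocks. For each input of the gate, it also shares a link with one ballast job and that input's job in the next class, modulo 3.

Its level is 48 while the early clocks burst and 12 while the late clocks burst. In the *reading interval* $[10\frac34,11\frac14]$, its level is 3 if a neighboring gate job is bursting, and 2 otherwise. Give it compute time $17\frac13$ and volume
$$\frac{10\frac34-\frac13}{48}+\frac14+\frac{13-11\frac14}{12}.$$

A gate job starts its burst at local time $\frac13+x$. We let $x\in[0,\frac13]$ represent 0 and $x\in[1,\frac43]$ represent 1. Initially $x$ equals the gate's initial value.

In the reader's local time, an input representing 0 starts by $10\frac23$ and covers the reading interval. An input representing 1 starts at $11\frac13$ or later and misses it. Gate jobs of the previous class are silent throughout $[5,20]$.

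Let $y$ be the NAND of the inputs. The reader sends $\frac14-\frac y{12}$ in its reading interval, so its burst ends at $13+x/4+y$. Its next offset is
$$x'=x/4+y, \tag{5}$$
which represents $y$.

Let $X_s$ be the vector represented by the bursts that start just after time $10s$. Then $X_0=X_1=X_2$ is the initial state, and $X_{s+3}$ is the network update of $X_{s+1}$. So the jobs reach the fixed point. By (5), the offset of the designated gate then converges geometrically to $\frac43b$.

*Jitter.* Rescale time so that each compute phase of the master has length exactly $\frac12$. All rates and compute times change by factors $1+O(\delta)$. Clock errors satisfy $e'=\frac{48}{49}e+O(\delta)$, so they remain $O(\delta)$.

As long as all inputs are read correctly, (5) holds up to $O(\delta)$. Gate offsets then also remain within $O(\delta)$ of their ideal values. The constants here are absolute, and input starts have a margin of $\frac1{12}$ from the reading interval. For small $\delta$, induction shows that every input is read correctly.

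*Output.* Add jobs $Y_1,\dots,Y_{p-1}$ with volume $V$ and two iterations, sharing one link with each other and with $Z$. Each $Y_i$ also shares a two-job link with the designated gate's job in class 0, and another with a late clock of class 0. Gates and clocks always have level at least 2, so they are unaffected.

After convergence, a $Y_i$ that bursts without the others has rate $\frac12$ during local time $[\frac13+\frac43b,\,16\frac34]$, and rate 1 otherwise. Its average rate is $r_0=\frac{523}{720}$ or $r_1=\frac{539}{720}$, according to $b$. Its burst therefore lasts $V/r_b+O(\delta V+1)$.

Choose $T_0\ge3Vp$ beyond the time at which the fixed point is reached. Give $Y_i$ the nominal first burst time $T_0+3Vi$ and the compute time $3V(p-i)$. For large $V$ and small $\delta p$, the first bursts are disjoint and end before $T_0+3Vp$. All second bursts start at
$$T_0+3Vp+V/r_b+O(\delta pV+1).$$
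The two nominal values differ by between $V/25$ and $V/20$. Fix $V\ge200$ and $\delta$ so that the error is below $V/100$.

Place the first burst of $Z$ nominally midway between these two values, with $F_Z(c_Z+pv_Z)\le\frac12$. If $b=0$, then $Z$ finishes before any second burst starts. If $b=1$, all second bursts start before $Z$ bursts. Each lasts at least $V$, so all of them outlast $Z$. The level of $Z$ is 1 in the first case and $p$ in the second. ∎

## 7 Numerical Results

We ran no experiments, but the mechanism in Theorem 7(a) can be checked by hand. Take five jobs on one link, each with volume 1 and compute time 4.

| First burst times | Behavior from time 49 | Iteration time | Link utilization |
|---|---|---|---|
| 0, 6, 12, 33, 49 | no two bursts overlap | 5 | 1 |
| 1, 6, 12, 33, 49 | all five bursts coincide | 9 | 5/9 |

Both rows have the same jobs and placement, so a model based only on those data gives them the same iteration time. Yet delaying one job once by one time unit slows every job by 80% for the rest of their common run. Theorem 7 shows that deciding whether earlier traffic causes such a delay can require exponential time.

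## 8 Conclusion

Under equal bandwidth sharing, the coupling between RAR jobs is rich enough for universal computation on a single link. As a result, the elementary ratios, $p$ for the iteration time and 2 for the one-link makespan, are essentially the best worst-case guarantees that an efficient estimator can give.

These are worst-case statements. The instances use many jobs and widely separated time scales, and our result under jitter uses many links. The results do not contradict guarantees proved within an averaged contention model, and they do not show that good schedules are hard to find. They show that a sharper guarantee for the actual dynamics must use additional structure, such as restricted workloads, a stochastic assumption, or a scheduler that controls overlaps or reserves bandwidth. We leave open the smallest number of jobs for which one link is undecidable.
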